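\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Mr}{\mathcal M_r}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathsf e}
\newcommand{\ii}{\mathrm i}
\newcommand{\tree}{\mathfrak t}
\newcommand{\hP}{\widehat\Pi}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Runge--Kutta Substeps of Any Accuracy Can Reduce the Strang
Projector-Splitting Integrator to Order One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
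In practice, the subproblems of the Strang projector-splitting integrator
are often solved by a Runge--Kutta method. We show that this alone can
cost a full order of convergence. For every Runge--Kutta method of order
$p\ge2$ we construct one autonomous, polynomial, exactly rank-preserving
matrix equation and a family of initial values with smallest retained
singular value $\sigma$. With stepsize $h$ and $N$ equal inner steps per
subproblem, the global error is of exact order $h$ whenever
$0\le\sigma\le c(h/N)^p$, uniformly in $N$. The case $\sigma=0$ is a single
initial value problem, with the rank overestimated by one, on which no
amount of inner refinement improves the order. For the classical
fourth-order method the equation is quadratic and of size $4\times4$.
The threshold is sharp: for every smooth autonomous field that is exactly
tangent to the low-rank manifold, the error is $O(h^2)$ if
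$\sigma\ge C(h/N)^p$, and with exact subflows it is $O(h^2)$ uniformly in
$\sigma>0$.
\end{abstract}

\section{Introduction}

Let $A(t)$ solve the matrix differential equation
\begin{equation}\label{eq:ode}
 \dot A(t)=F(A(t)),\qquad A(0)=A^0.
\end{equation}
In dynamical low-rank approximation \cite{KL}, one follows $A(t)$ on the
manifold of rank-$r$ matrices. The projector-splitting integrator of Lubich
and Oseledets \cite{LO} does so by solving a sequence of subproblems for the
factors. With exact subflows, its Lie and Strang versions obey the estimate
of Kieri, Lubich, and Walach \cite{KLW},
\[
 \norm{Y^n-A(t_n)}\le C(\delta+\eps+h).
\]
Here $\delta$ is the initial error and $\eps$ bounds the normal part of
$F$. The estimate is \emph{robust}: neither $C$ nor the admissible stepsize
depends on the retained singular values. Zhang \cite{Z} recently showed
that $h$ cannot be replaced by $h^2$ for the exact-subflow Strang method.
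The equations in \cite{Z} depend on the stepsize. A forcing of period $4h$
and size $\eps\asymp h^2$ turns the last singular vectors, and the error is
at least a multiple of $h^2\sqrt{\log(1/h)}$ along a sequence of stepsizes.

We ask whether second order can also fail for a fixed equation without
forcing and with $\delta=\eps=0$, and by how much. The answer depends on
how the subproblems are solved. Suppose that each is integrated by $N$
equal steps of a Runge--Kutta method of order $p\ge2$, and let $\sigma$ be
the $r$th singular value of $A^0$. For each such method, explicit or
implicit, we construct an equation and diagonal initial values for which
\[
\begin{array}{l|l|l}
 \text{subproblems}&\text{initial value}&\text{global error}\\ \hline
 \text{Runge--Kutta}&0\le\sigma\le c(h/N)^p&\text{between $ch$ and $Ch$}\\
 \text{Runge--Kutta}&\sigma\ge C(h/N)^p&\text{at most }Ch^2\\
 \text{exact}&\sigma>0&\text{at most }Ch^2.
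\end{array}
\]
The constants do not depend on $h$, $N$, or $\sigma$. The first row is
Theorem~\ref{thm:main}. The upper bounds hold for all smooth autonomous
fields with $\eps=0$ (Theorem~\ref{thm:upper}). Within this class there is
therefore no exact-subflow counterexample with rank-$r$ data, whereas the
fully discrete method has robust order exactly one for every choice
$N=N(h)$.

It is known that inexact substeps add to the first-order estimate a term
controlled by their local errors \cite[Section~2.6.3]{KLW}. Our result shows
that the corresponding second-order statement is false: solver errors of
total size $(h/N)^p$, however small, can change the computed solution by a
multiple of $h$. Robust higher order is available for other schemes, among
them basis-update-and-Galerkin integrators \cite{CEKL,HKS,Z2} and the
increment-based projector splitting of Zhang and Hu \cite{ZH}, which uses
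one common increment in all substeps. Zhang and Hu also observe numerically
that their scheme with the classical fourth-order tableau drops to about
order three on an exactly tangent equation \cite[Section~6.2]{ZH}. We know
of no earlier proof of an order reduction caused by the substep solver.

The idea that rotating singular vectors defeat the cancellation in a
symmetric composition is taken from \cite{Z}. Here the integrator produces
the rotation itself. Exact subflows change a small singular value only by a
factor $1+O(h)$, while solver errors act on it additively. Measured in
units of the solver error, the last singular triplet follows a planar
recursion that contains neither $h$ nor $N$. We design $F$ so that this
recursion is trapped in a region where the singular vectors turn by an
angle of order one in every step.

Section~\ref{sec:method} describes the method.
Section~\ref{sec:construction} constructs the equation and states the
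theorems. Section~\ref{sec:step} analyzes one step, and
Section~\ref{sec:global} sums the local errors. Appendix~\ref{app} treats
the planar recursion.

\section{Assumptions and the Runge--Kutta Strang step}\label{sec:method}

Let $\Mr$ be the manifold of real $m_1\times m_2$ matrices of rank $r$,
where $1\le r<\min(m_1,m_2)$. We write $\norm\cdot$ for the Frobenius norm
and the operator norms it induces, and $\Phi_t$ for the flow of
\eqref{eq:ode}. Fix a Runge--Kutta method with real coefficients and of
order exactly $p\ge2$, and put $k:=p+1$. We assume that $F$ is smooth and
\begin{equation}\label{eq:assume}
 \sup_X\norm{D^jF(X)}\le\kappa\quad(0\le j\le p+2),\qquad
 F(Y)\in T_Y\Mr\quad(Y\in\Mr).
\end{equation}
We always start from $Y^0=A^0$, of rank at most $r$. Thus $\delta=\eps=0$.
By continuity, tangency implies that for all orthogonal projectors $Q,P$ of
rank $r$,
\begin{equation}\label{eq:tangent}
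 (I-Q)F(X)(I-P)=0\qquad\text{whenever }X=QXP.
\end{equation}

A step starts from $X_0=Y=U_0S_0V_0^\top$, where $U_0,V_0$ have $r$
orthonormal columns. The core $S_0$ may be singular, since the algorithm
never inverts a core. With $P_0:=V_0V_0^\top$, the five substeps are
\begin{equation}\label{eq:five}
\begin{array}{c|c|l|c}
 \text{substep}&\text{length}&\text{equation}&\text{endpoint}\\ \hline
 K_1&h/2&\dot X=F(X)P_0&X_1\\
 S_1&h/2&\dot X=-QF(X)P_0&X_2\\
 L&h&\dot X=QF(X)&X_3\\
 S_2&h/2&\dot X=-QF(X)P_1&X_4\\
 K_2&h/2&\dot X=F(X)P_1&X_5.
\end{array}
\end{equation}
Each starts at the preceding endpoint. Here $Q=U_1U_1^\top$ and
$P_1=V_1V_1^\top$, where $U_1$ and $V_1$ come from thin QR factorizations
of $X_1V_0$ and $X_3^\top U_1$. Hence
\begin{equation}\label{eq:interfaces}
 X_1=QX_1P_0,\qquad X_3=QX_3P_1.
\end{equation}
If $X_1$ and $X_3$ have rank $r$, then $Q$ and $P_1$ do not depend on any
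choice in these factorizations. The output is $X_5$, and $P_1$ serves as
$P_0$ in the next step. The iterates are denoted by $Y^n$, and $t_n:=nh$.

In the \emph{Runge--Kutta Strang method}, every K and S substep is computed
with $N$ equal Runge--Kutta steps and the L substep with $\nu N$ equal
steps. The integer $\nu\ge1$ is fixed; the natural choices are $1$ and $2$.
Runge--Kutta methods commute with linear changes of variables, so it makes
no difference whether they are applied to \eqref{eq:five} or to the usual
factor equations. All endpoints have rank at most $r$. Arithmetic is exact,
and so is the solution of implicit stage equations. We put
\begin{equation}\label{eq:scales}
 \lambda:=(h/N)^p,\qquad \eta:=2^{-k}h\lambda,\qquad W:=2^k\nu^{-p}.
\end{equation}

We use the following standard facts \cite[Chapter~II]{HNW},
\cite[Chapter~3]{B}. One step of length $s$ for $\dot X=f(X)$ has the error
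\begin{equation}\label{eq:principal}
 s^kd[f](X)+O(s^{k+1}),
\end{equation}
where $d[f]$ is a fixed linear combination of the elementary differentials
of $f$ of order $k$. For linear $f$ we have $d[f]=c_*f^k$, where the
stability function is $e^z+c_*z^k+O(z^{k+1})$. Butcher's system for a
rooted tree $\tree$ has one unknown for each vertex:
\begin{equation}\label{eq:tree}
 \dot y_v=\prod_{v'\text{ child of }v}y_{v'},\qquad y_v(0)=0.
\end{equation}
If $\tree$ has $k$ vertices, one step of length $s$ has an error of the
exact form $s^k\err(\tree)$ in the root component. Since the order is
exactly $p$, some such tree has $\err(\tree)\ne0$. The tree with only one
leaf has $\err(\tree)=c_*$.

\section{The counterexample equation}\label{sec:construction}

The equation has two parts. A field $F_0$ gives prescribed solver errors in
the three kinds of substeps, and these errors drive the rotation. A small
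quadratic term converts the rotation into a drift.

We identify $\R^2$ with $\mathbb C$, and a complex number with the real
$2\times2$ matrix of multiplication by it. For a real $2\times2$ matrix $Z$
and a unit vector $x$, put
\[
 \omega(Z):=z_{11}+z_{22}+\ii(z_{21}-z_{12}),\qquad \Pi_x:=xx^\top.
\]
Then $\omega(uv^\top)=u\bar v$ for all $u,v\in\R^2$. In particular
$\omega(\Pi_x)=1$, and $|\omega(Z)|=\norm Z$ if $\rank Z\le1$. Moreover
$\omega(\zeta)=2\zeta$ for $\zeta\in\mathbb C$, and $\Pi_x\ii\Pi_x=0$.

Our matrices have even size $m\times m$ and are divided into $2\times2$
blocks. The last block index is $*$, one of the others is $1$, and $\circ$
stands for all indices except $*$. Set
\[
 r:=m-1,\qquad E:=\diag(I_{m-2},0,0),\qquad \hP_x:=\diag(I_{m-2},\Pi_x).
\]
Let $\theta>0$ be the absolute constant of Lemma~\ref{lem:planar}, a lemma
that does not involve $F$, and put $R:=\ii\theta-\theta^2$.

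\begin{proposition}[Prescribed solver errors]\label{prop:base}
There are an even $m\le2p+4$ and polynomial maps $\Omega,\Gamma$ such that
$F_0(X):=\Omega(X)X+X\Gamma(X)$ has the following properties.
\begin{enumerate}
\item[(a)] For all unit vectors $x,y\in\R^2$,
\begin{gather*}
 d[F_0\hP_y](E)_{**}=\Pi_y,\qquad
 d[-\hP_xF_0\hP_y](E)_{**}=-\Pi_x\Pi_y,\\
 W\,d[\hP_xF_0](E)_{**}=\Pi_xR.
\end{gather*}
\item[(b)] $F_0(E)_{*1}=1$, and $DF_0(E)[Z]_{1*}$ is a complex number for
every $Z$ that vanishes outside the last block row.
\end{enumerate}
If $c_*\ne0$, then $\Omega$ and $\Gamma$ can be taken constant, with $m=4$
for even $p$ and $m=6$ for odd $p$.
\end{proposition}

Let $\Theta(X)$ be the matrix whose only nonzero block is
$\Theta(X)_{1*}:=X_{*1}^\top\,\ii$. For $0<\mu\le1$ define
\begin{equation}\label{eq:field}
 F(X):=F_0(X)+\mu X\Theta(X),\qquad A^0_\sigma:=\diag(I_{m-2},\sigma,0).
\end{equation}
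To obtain the global bounds in \eqref{eq:assume}, multiply $F$ by a smooth,
compactly supported scalar function equal to one for $\norm{X-E}\le1$. No
solution or stage in Theorem~\ref{thm:main} leaves this ball. The field has
the form $\mathcal A(X)X+X\mathcal B(X)$, so it is tangent to the matrices
of every fixed rank. Thus \eqref{eq:assume} holds, with $\kappa$
independent of $\mu$.

\begin{theorem}[Main result]\label{thm:main}
Fix a Runge--Kutta method of order $p\ge2$, an integer $\nu\ge1$, and a
sufficiently small $\mu>0$. There are $T,h_0,c,C>0$ such that the following
holds for \eqref{eq:field} whenever
\[
 0<h\le h_0,\qquad N\ge1,\qquad 0\le\sigma\le c\,(h/N)^p.
\]
Start the Runge--Kutta Strang method from any factorization of $A^0_\sigma$
with $r$ columns. Then $X_1$, $X_3$, and $X_5$ have rank $r$ in every step
up to time $T$, and
\begin{equation}\label{eq:main}
 ch\le\norm{Y^n-A(t_n)}\le Ch\qquad\text{for }T/2\le t_n\le T.
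\end{equation}
\end{theorem}

For $\sigma=0$, neither the equation nor the initial value depends on $h$
or $N$. Heun's second-order method, the classical fourth-order method, the
trapezoidal rule, and all Gauss methods have even $p$ and $c_*\ne0$. For
these, $F$ is quadratic, $m=4$, and $r=3$. The next theorem shows that both
the rate and the range of $\sigma$ are optimal up to constants.

\begin{theorem}[Matching upper bounds]\label{thm:upper}
Let $F$ be any field satisfying \eqref{eq:assume}, and let $Y^0=A^0$ have
rank at most $r$. There are $C,h_0>0$, depending only on
$m_1,m_2,\kappa,T,\nu$ and the Runge--Kutta method, such that for
$h\le h_0$ and $t_n\le T$ the error $\norm{Y^n-A(t_n)}$ is at most
\begin{enumerate}
\item[(i)] $Ch$ for the Runge--Kutta Strang method, for every $N$;
\item[(ii)] $Ch^2$ for the Runge--Kutta Strang method, if
$\sigma_r(A^0)\ge C(h/N)^p$;
\item[(iii)] $Ch^2$ for the method with exact subflows, if
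$\sigma_r(A^0)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Proposition~\ref{prop:base}]
\emph{Case 1: $c_*\ne0$.} With block indices $1,2,*$, take
\[
 \Omega=\begin{pmatrix}0&0&0\\0&0&0\\1&1&\alpha\end{pmatrix},\qquad
 \Gamma=\begin{pmatrix}\ii/\zeta&0&g_1\\0&0&g_2\\0&0&\ii\end{pmatrix},
\]
where $\alpha\in\{0,\ii\}$, $g_1,g_2\in\mathbb C$, and
$\zeta\in\mathbb C\setminus\{0\}$. Property (b) holds because the first
block rows of $\Omega$ and $Z$ vanish.

On the invariant subspace $X=X\hP_y$, the K field is
$X\mapsto\Omega X+X\Gamma\hP_y$. Its $k$th power maps $E$ to
$\sum_j\binom kj\Omega^jE(\Gamma\hP_y)^{k-j}$. For the S field, the pair
$(\Omega,\Gamma\hP_y)$ is replaced by $(-\hP_x\Omega,-\Gamma\hP_y)$, and
for the L field by $(\hP_x\Omega,\Gamma)$. Since
$\Pi_x\ii\Pi_x=\Pi_y\ii\Pi_y=0$, we have for $j\ge1$
\begin{align*}
 (\Omega^j)_{*\circ}&=\alpha^{j-1}\Omega_{*\circ},&
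 ((\hP_x\Omega)^{j+1})_{*\circ}&=0,\\
 (\Gamma^j)_{\circ*}&=\sum_{l=0}^{j-1}
   \Gamma_{\circ\circ}^{j-1-l}\Gamma_{\circ*}\ii^l,&
 ((\Gamma\hP_y)^j)_{\circ*}&=\Gamma_{\circ\circ}^{j-1}\Gamma_{\circ*}\Pi_y.
\end{align*}
Put $M_0:=g_1+g_2$ and $M_l:=g_1(\ii/\zeta)^l$ for $l\ge1$. The three
blocks $d[\,\cdot\,](E)_{**}$ in (a) are then $d_K\Pi_y$, $\Pi_xd_S\Pi_y$,
and $\Pi_xd_L$, where
\[
 d_K=c_*\sum_{j=0}^{p-1}\binom k{j+1}\alpha^jM_{p-1-j},\quad
 d_S=(-1)^kkc_*M_{p-1},\quad
 d_L=kc_*\sum_{j=0}^{p-1}\ii^jM_{p-1-j}.
\]
Given $\zeta$, choose $g_1$ so that $kc_*M_{p-1}=(-1)^p$, and write
$g_2=\gamma\,\ii^{1-p}M_{p-1}$. Then $d_S=-1$ and
\[
 d_L=(-1)^p\Bigl(\gamma+\sum_{j=0}^{p-1}\zeta^j\Bigr).
\]
We need $d_K=1$ and $d_L=R/W$.

For even $p$, take $\alpha=\gamma=0$, so that $d_K=1$. Let $\zeta$ solve
$\sum_{j<p}\zeta^j=R/W$; it is nonzero because $R/W\ne1$. As $g_2=0$, the
block index $2$ can be deleted. For odd $p$, take $\alpha=\ii$. Then
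\[
 d_L-d_K=\sum_{j=1}^{p-2}\left(\frac1k\binom k{j+1}-1\right)\zeta^j.
\]
The coefficient of $\zeta$ is $p/2-1\ne0$, so this polynomial takes the
value $R/W-1$ at some $\zeta\ne0$. Now choose $\gamma$ so that $d_L=R/W$.

\emph{Case 2: $c_*=0$.} Among the trees with $k$ vertices and $\err\ne0$,
choose $\tree$ so that the sum of the distances of its vertices from the
root is maximal. Since $c_*=0$, it has two distinct leaves $u$ and $v_0$.
Number the ancestors of $u$ as $1,\dots,l$, from its parent to the root.
Let $\mathcal V$ be the set of vertices other than $u,1,\dots,l$. The block
indices are $0$, the elements of $\mathcal V$, the numbers $1,\dots,l$, and
$*=l+1$. Thus $m=2p+4$. With complex constants $\gamma_1,\gamma_2,\gamma_3$
to be chosen, define
\begin{align*}
 y_v&:=\tfrac12\omega(X_{v0})\qquad(v\in\mathcal V\setminus\{v_0\}),\\
 y_{v_0}&:=\gamma_1\omega(X_{*1})+\gamma_2\omega(X_{0*})
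   +\gamma_3\omega(X_{v_00}).
\end{align*}
For a vertex $v\ne u$, let $\pi_v$ be the product of the $y_{v'}$ over its
children $v'\in\mathcal V$. The nonzero blocks of $\Omega$ and $\Gamma$ are
\[
 \Omega_{v0}=\pi_v\ \ (v\in\mathcal V),\qquad \Omega_{*1}=1,\qquad
 \Gamma_{j,j+1}=\pi_j\ \ (1\le j\le l),\qquad \Gamma_{0*}=1.
\]
Then $F_0(X)_{*1}=X_{11}$ and $F_0(X)_{1*}=X_{1l}\pi_l+X_{10}$, which gives
(b).

Each field in (a) is obtained from $\pm F_0$ by multiplying the last block
row on the left by $\Lambda_1$ and the last block column on the right by
$\Lambda_2$. For K, S, and L, the data $(\pm,\Lambda_1,\Lambda_2)$ are
$(+,I,\Pi_y)$, $(-,\Pi_x,\Pi_y)$, and $(+,\Pi_x,I)$. Start from $E$. Then
$X_{00}=X_{11}=1$ and $X_{10}=X_{*0}=X_{0j}=0$ for $1\le j\le l$. Hence
\[
 \dot X_{*1}=\pm\Lambda_1,\qquad \dot X_{0*}=\pm\Lambda_2,\qquad
 \dot X_{v0}=\pm\pi_v.
\]
So $\dot y_v=\pm\pi_v$ for $v\ne v_0$, and $\dot y_{v_0}=\pm\beta$, where
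in the three cases
\[
 \beta=2\gamma_1+\gamma_2+2\gamma_3,\qquad
 \beta=\gamma_1+\gamma_2+2\gamma_3,\qquad
 \beta=\gamma_1+2\gamma_2+2\gamma_3.
\]
These three linear forms are independent. Define complex functions by
$a_1=1$ and, with zero initial values,
\[
 \dot b_1=\pm1,\qquad \dot a_{j+1}=\pm a_j\pi_j,\qquad
 \dot b_{j+1}=\pm(a_{j+1}+b_j\pi_j)\qquad(1\le j\le l).
\]
Block rows $1$ and $*$ then satisfy $X_{1j}=a_j$ and $X_{*j}=\Lambda_1b_j$
for $1\le j\le l$, as well as $X_{1*}=a_{l+1}\Lambda_2$ and
$X_{**}=\Lambda_1b_{l+1}\Lambda_2$. The equations used here form a closed
triangular system, so the same relations hold for the Runge--Kutta stages.

By linearity, $b_{l+1}$ is a sum of $l+1$ terms, one for each source $a_j$.
The $j$th term is $(\pm1)^k\beta$ times the root component of
\eqref{eq:tree} for a tree $\tree_j$, both for the exact solution and for
the numerical one. Here $\tree_1=\tree$. For $j\ge2$, the tree $\tree_j$ is
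obtained by removing $u$ and reinserting it between $j-1$ and $j$, or as a
new root if $j=l+1$. This keeps the length of the path and moves the
subtrees in $\mathcal V$ attached to $1,\dots,j-1$ one level away from the
root. If there are no such subtrees, $\tree_j$ is isomorphic to $\tree$.
Otherwise $\err(\tree_j)=0$ by maximality. The block $d[\,\cdot\,](E)_{**}$
therefore equals
\[
 (\pm1)^kM\err(\tree)\,\Lambda_1\beta\Lambda_2
\]
with an integer $M\ge1$. Since the three values of $\beta$ can be
prescribed freely, (a) follows.
\end{proof}

\section{The error in one step}\label{sec:step}

All estimates in this section are uniform in $N$ and in the singular
values. The first two lemmas apply to every field satisfying
\eqref{eq:assume}.

\begin{lemma}[Error of a substep]\label{lem:solver}
Let $f$ be one of the fields in \eqref{eq:five}. The computed and exact
endpoints of that substep, both started from $X$, differ by
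$\eta(d[f](X)+O(h))$ for K and S, and by $\eta(Wd[f](X)+O(h))$ for L.
\end{lemma}

\begin{proof}
Suppose the substep uses $N'$ inner steps of length $s$. All inner iterates
are $X+O(h)$ and $d[f]$ is Lipschitz. By \eqref{eq:principal}, each inner
error is $s^k(d[f](X)+O(h))$. It is transported to the endpoint by a flow
with derivative $I+O(h)$. The sum is $N's^k(d[f](X)+O(h))$, and $N's^k$
equals $\eta$ or $W\eta$ by \eqref{eq:scales}.
\end{proof}

\begin{lemma}[Local error]\label{lem:local}
For exact or Runge--Kutta substeps, the local error $\tau:=X_5-\Phi_h(Y)$
satisfies
\begin{equation}\label{eq:local}
 \tau=\frac{h^2}8\Bigl(D[(I-Q)F](P_1-P_0)-(I-Q)D[F(P_1-P_0)]\Bigr)+O(h^3),
\end{equation}
where $F$ stands for $F(Y)$ and $D$ for $DF(Y)$.
\end{lemma}

\begin{proof}
Put $s=h/2$, $a=I-Q$, $b_j=I-P_j$, $u=aF$, and $v_j=Fb_j$. All endpoints
are $Y+O(h)$. By \eqref{eq:interfaces}, we may apply \eqref{eq:tangent} at
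$X_1$ and $X_3$, and differentiate it there in the directions $QFP_0$ and
$QFP_1$. This gives, for $j=0,1$,
\begin{equation}\label{eq:small}
 aFb_j=O(h),\quad QFP_j=F-u-v_j+O(h),\quad aD[F-u-v_j]b_j=O(h).
\end{equation}
Up to $O(h)$, the five quotients $(X_i-Y)/s$ are therefore
\[
 F-v_0,\qquad u,\qquad 2F-u,\qquad F+v_1,\qquad 2F.
\]
Using \eqref{eq:tangent} at $X_1$ and $X_3$ once more, we find
\[
 aFb_0=-s\,aD[F-v_0]b_0+O(h^2),\qquad aFb_1=-s\,aD[2F-u]b_1+O(h^2).
\]
Since $\eta=O(h^3)$, each increment $X_i-X_{i-1}$ equals, up to $O(h^3)$,
the substep length times its field at $(X_{i-1}+X_i)/2$. Expand these
fields about $Y$. Their constant terms contribute $s(2F-aFb_0-aFb_1)$.
Hence $X_5=Y+hF+s^2Z+O(h^3)$, where
\begin{align*}
 Z={}&aD[F-v_0]b_0+aD[2F-u]b_1
   +\tfrac12D[F-v_0]P_0-\tfrac12QD[F-v_0+u]P_0\\
  &+2QD[F]-\tfrac12QD[3F-u+v_1]P_1+\tfrac12D[3F+v_1]P_1\\
 ={}&2D[F]+\tfrac12\bigl(D[u](b_0-b_1)-aD[v_0-v_1]\bigr)
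   +\tfrac12\sum_{j=0}^1aD[F-u-v_j]b_j.
\end{align*}
The last sum is $O(h)$ by \eqref{eq:small}. Subtract
$\Phi_h(Y)=Y+hF+2s^2D[F]+O(h^3)$ and use $b_0-b_1=P_1-P_0$.
\end{proof}

We next introduce the recursion that determines $Q$ and $P_1$ for the field
\eqref{eq:field}. For $z\ne0$ with argument $\varphi$, let
\[
 \ee(z):=\frac{z\re z}{|z|^2}=\cos^2\varphi+\ii\sin\varphi\cos\varphi.
\]
This is the orthogonal projection of $1$ onto the line $\R z$. Define
\begin{equation}\label{eq:planar}
 \tilde z:=z-\ee(z)+R,\qquad G(z):=\tilde z-\ee(\tilde z)+2,\qquad
 H(z):=\im\bigl(\ee(\tilde z)-\ee(z)\bigr).
\end{equation}

\begin{lemma}[Trapping]\label{lem:planar}
There are absolute constants $\theta\in(0,1)$ and $C_*\ge1$ with the
following properties for $R=\ii\theta-\theta^2$. If $\re z\ge1$, then
$|\tilde z|\ge\theta/2$. If $z_0\ge1$ is real and a finite or infinite
sequence satisfies $|z_{n+1}-G(z_n)|\le\theta^4$, then
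\[
 \re z_n>1\ \ (n\ge1),\qquad |z_n|\le C_*z_0,\qquad
 H(z_n)\ge\theta/12\ \ (n\ge C_*z_0).
\]
\end{lemma}

The proof is in Appendix~\ref{app}. For $X$ near $E$, define the Schur
complement and its scaled complex coordinate by
\[
 \Sigma(X):=X_{**}-X_{*\circ}X_{\circ\circ}^{-1}X_{\circ*},\qquad
 w(X):=\eta^{-1}\omega(\Sigma(X)).
\]
Then $\rank X=m-2+\rank\Sigma(X)$. If $\rank X\le r$, it follows that
$\norm{\Sigma(X)}=\eta|w(X)|$, and that $\rank X=r$ exactly when
$w(X)\ne0$. We test errors with the functional $\ell(Z):=-\tr Z_{1*}$,
which has norm $\sqrt2$.

\begin{proposition}[One step near $E$]\label{prop:step}
Let $F$ be given by \eqref{eq:field}, with $\mu$ sufficiently small. Take
one Runge--Kutta Strang step from $Y$, put $z:=1+w(Y)$, and assume
\begin{equation}\label{eq:hyp}
 \norm{Y-E}\le\mu^2,\qquad \re z\ge1,\qquad h|z|\le\mu^2.
\end{equation}
Then $X_1$ and $X_3$ have rank $r$, and
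\begin{equation}\label{eq:step}
 1+w(X_5)=G(z)+O(\mu),\qquad
 \ell(\tau)=\frac{\mu h^2}8\bigl(H(z)+O(\mu)\bigr).
\end{equation}
The implied constants depend only on the Runge--Kutta method and $\nu$.
\end{proposition}

\begin{proof}
We first locate the projectors, then follow $w$ through the five substeps,
and finally evaluate \eqref{eq:local}. Note that $h\le\mu^2$, so all
matrices in the step are $E+O(\mu^2)$.

Let the unit vector $(v_\circ,v_*)$ span the kernel of $P_j$. Every
$X=E+O(\mu^2)$ with $X=XP_j$ annihilates it. Hence
$v_\circ=-X_{\circ\circ}^{-1}X_{\circ*}v_*=O(\mu^2)$ and $\Sigma(X)v_*=0$.
If $y_j\in\R^2$ is a unit vector orthogonal to $v_*$, then
$P_j=\hP_{y_j}+O(\mu^2)$ and $\Sigma(X)=\Sigma(X)\Pi_{y_j}$. Likewise
$Q=\hP_x+O(\mu^2)$ for a unit vector $x$, and $\Sigma(X)=\Pi_x\Sigma(X)$ if
$X=QX$. Write $w_i:=w(X_i)$. By \eqref{eq:interfaces},
\begin{equation}\label{eq:lines}
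 w_1\in\R\,x\bar y_0,\qquad w_3\in\R\,x\bar y_1.
\end{equation}

The derivative of the Schur complement is $D\Sigma(X)[Z]=\Lambda Z\Xi$,
where
\[
 \Lambda=\begin{pmatrix}-X_{*\circ}X_{\circ\circ}^{-1}&I\end{pmatrix},
 \qquad
 \Xi=\begin{pmatrix}-X_{\circ\circ}^{-1}X_{\circ*}\\I\end{pmatrix}.
\]
The only nonzero block of $\Lambda X$, and of $X\Xi$, is $\Sigma(X)$. Along
an exact substep we have $\dot X=\mathcal AX+X\mathcal B$ with bounded
coefficients, into which the projectors are absorbed. Therefore
$\norm{\dot\Sigma}\le C\norm\Sigma$, and an exact substep changes $w$ by
$O(h|w|)$.

To this we add the solver error from Lemma~\ref{lem:solver}. The term
$d[f](X)$ is polynomial in $X$, $\mu$, and the projectors. Up to $O(\mu)$,
its last block is thus given by Proposition~\ref{prop:base}(a). Moreover,
$D\Sigma(X)[Z]=Z_{**}+O(\mu^2\norm Z)$ and
\[
 \omega(\Pi_y)=1,\qquad \omega(\Pi_x\Pi_y)=\ee(x\bar y),\qquad
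 \omega(\Pi_xR)=R.
\]
Inductively $w_i=O(|z|)$, so that $h|w_i|=O(\mu^2)$. Up to $O(\mu)$, the
five increments $w_i-w_{i-1}$ are consequently
\[
 1,\qquad-\ee(x\bar y_0),\qquad R,\qquad-\ee(x\bar y_1),\qquad1.
\]
In particular $w_1=z+O(\mu)\ne0$, and \eqref{eq:lines} gives
$\ee(x\bar y_0)=\ee(w_1)=\ee(z)+O(\mu)$. Then $w_3=\tilde z+O(\mu)$, which
is nonzero because $|\tilde z|\ge\theta/2$. In the same way,
$\ee(x\bar y_1)=\ee(\tilde z)+O(\mu)$. This proves the rank statement and
the first formula in \eqref{eq:step}.

In \eqref{eq:local}, replace $(Y,Q,P_0,P_1)$ by
$(E,\hP_x,\hP_{y_0},\hP_{y_1})$ and drop the remainder. This costs
$O(\mu^2h^2)$. The second term then vanishes outside the last block row and
is annihilated by $\ell$. The matrix $Z=(I-\hP_x)F(E)$ also vanishes
outside that row, and $Z_{*1}=I-\Pi_x$. Proposition~\ref{prop:base}(b) and
$\Theta(E)=0$ give
\[
 DF(E)[Z]_{1*}=\zeta+\mu(I-\Pi_x)\ii\qquad\text{for some }\zeta\in\mathbb C.
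\]
The matrix $\Pi_{y_1}-\Pi_{y_0}$ is symmetric and traceless, so its product
with any complex number has trace zero. Hence
\[
 \ell(\tau)=\frac{\mu h^2}8\tr\bigl(\Pi_x\ii(\Pi_{y_1}-\Pi_{y_0})\bigr)
 +O(\mu^2h^2).
\]
Finally, $\tr(\Pi_x\ii\Pi_y)=(x^\top\ii y)(y^\top x)=\im\ee(x\bar y)$,
which yields the second formula in \eqref{eq:step}.
\end{proof}

\section{From one-step errors to the global error}\label{sec:global}

Let $\tau_j:=Y^{j+1}-\Phi_h(Y^j)$. Telescoping the matrices
$\Phi_{t_n-t_j}(Y^j)$ gives, for $t_n\le T$,
\begin{equation}\label{eq:fan}
 Y^n-A(t_n)=\sum_{j=0}^{n-1}J_{n,j}\tau_j,\qquad
 \norm{J_{n,j}-I}\le e^{\kappa T}-1,
\end{equation}
where $J_{n,j}$ is an average of derivatives of the flow. By
Lemma~\ref{lem:local},
\begin{equation}\label{eq:crude}
 \norm{\tau_j}\le C_1h^2.
\end{equation}
This already proves Theorem~\ref{thm:upper}(i) and the upper bound in
\eqref{eq:main}.

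\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\mu$ so small that Proposition~\ref{prop:step} applies and both
$O(\mu)$ terms in \eqref{eq:step} are at most $\min(\theta^4,\theta/24)$ in
modulus. Put $c_1:=\mu\theta/192$. Since $F$ is bounded,
$\norm{Y^n-E}\le\sigma+C_2t_n$. Choose $T>0$ with
\[
 C_2T\le\mu^2/2,\qquad \sqrt2\,C_1(e^{\kappa T}-1)\le c_1/2.
\]
Let $z_n:=1+w(Y^n)$. Then $z_0=1+\sigma/\eta$ is real, and by
\eqref{eq:scales},
\[
 hz_0=h+2^k\sigma/\lambda\le h_0+2^kc=:\rho.
\]
Choose $h_0$ and $c$ so small that
\[
 C_*\rho\le\mu^2/2,\qquad 2C_*(c_1+\sqrt2\,C_1)\rho\le c_1T/8.
\]
Then $\norm{Y^n-E}\le\mu^2$ for $t_n\le T$, and \eqref{eq:hyp} holds for
$Y^0$.

Suppose that $t_n\le T$ and that \eqref{eq:hyp} holds for
$Y^0,\dots,Y^{n-1}$. By Proposition~\ref{prop:step}, the sequence
$z_0,\dots,z_n$ satisfies the hypothesis of Lemma~\ref{lem:planar}. Hence
$\re z_n>1$ and $h|z_n|\le C_*\rho$, so \eqref{eq:hyp} holds for $Y^n$, and
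$Y^n$ has rank $r$. By induction we obtain the rank statement and
\[
 \ell(\tau_j)\ge c_1h^2\qquad\text{for }j\ge C_*z_0,\ t_{j+1}\le T.
\]
At most $2C_*z_0$ indices $j$ are smaller than $C_*z_0$, and for these we
use \eqref{eq:crude}. For $T/2\le t_n\le T$, \eqref{eq:fan} now gives
\begin{align*}
 \ell(Y^n-A(t_n))
 &\ge c_1nh^2-2C_*z_0(c_1+\sqrt2\,C_1)h^2
   -\sqrt2\,C_1(e^{\kappa T}-1)nh^2\\
 &\ge\tfrac12c_1t_nh-\tfrac18c_1Th\ \ge\ \tfrac18c_1Th.
\end{align*}
Thus $\norm{Y^n-A(t_n)}\ge c_1Th/12$. Decreasing $c$ if necessary proves
\eqref{eq:main}.
\end{proof}

The remaining upper bounds rest on the fact that an exactly tangent field
moves row and column spaces at a bounded speed. A related estimate for the
full flow is \cite[Lemma~3.2]{ZH}.

\begin{lemma}[Bounded generators]\label{lem:gen}
Under \eqref{eq:assume}, there are continuous maps $\mathcal A,\mathcal B$
on $\Mr$, bounded in terms of $m_1,m_2,\kappa$, such that
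$F(Y)=\mathcal A(Y)Y+Y\mathcal B(Y)$.
\end{lemma}

\begin{proof}
Take a full singular value decomposition of $Y$, with vectors $u_i,v_j$ and
with $\sigma_i=0$ for $i>r$. Given $i$ and $j$, delete the $i$th and $j$th
singular triplets from $Y$ to obtain $Y'$. Since $r<\min(m_1,m_2)$, there
are rank-$r$ orthogonal projectors with $Y'=QY'P$, $Qu_i=0$, and $Pv_j=0$.
By \eqref{eq:tangent}, $u_i^\top F(Y')v_j=0$. Hence
$f_{ij}:=u_i^\top F(Y)v_j$ satisfies
$|f_{ij}|\le\kappa(\sigma_i^2+\sigma_j^2)^{1/2}$. In the singular bases,
set
\[
 \mathcal A_{ij}=\frac{f_{ij}\sigma_j}{\sigma_i^2+\sigma_j^2}\quad(j\le r),
 \qquad
 \mathcal B_{ij}=\frac{f_{ij}\sigma_i}{\sigma_i^2+\sigma_j^2}\quad(i\le r),
\]
with all other entries zero. This pair represents $F(Y)$, and its entries
are bounded by $\kappa$. The representing pair of least norm is therefore
bounded too. It depends continuously on $Y$, because the linear map
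$(\mathcal A,\mathcal B)\mapsto\mathcal AY+Y\mathcal B$ has constant rank
for $Y\in\Mr$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(ii) and (iii)]
By \eqref{eq:local} and \eqref{eq:fan}, it suffices to show that
$P_1-P_0=O(h)$ in every step. Consider an exact substep with input of rank
$r$. While the rank is $r$, Lemma~\ref{lem:gen} writes the substep as
$\dot X=\mathcal A(t)X+X\mathcal B(t)$ with bounded coefficients. Hence
\[
 X(t)=(I+O(t))X(0)(I+O(t)),\qquad \sigma_r(X(t))\ge e^{-C_3t}\sigma_r(X(0)).
\]
So the rank remains $r$, and the row projector changes by $O(h)$. Applied
to the L substep, this proves (iii).

By Lemma~\ref{lem:solver}, a computed endpoint is within $C_4h\lambda$ of
the exact endpoint for the same input. There are at most $5T/h$ substeps,
so every computed endpoint satisfies
\[
 \sigma_r(X_i)\ge e^{-5C_3T}\sigma_r(A^0)-5C_4T\lambda\ge\lambda,
\]
provided that $\sigma_r(A^0)\ge e^{5C_3T}(1+5C_4T)\lambda$. Let $X_3'$ be
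the exact endpoint of the L substep from $X_2$. Its row projector is
$P'=P_0+O(h)$, and $X_3'(I-P')=0$. With the pseudoinverse $X_3^+$ we get
\[
 \norm{P_1-P'}=\sqrt2\,\norm{P_1(I-P')}
 =\sqrt2\,\norm{X_3^+(X_3-X_3')(I-P')}\le\sqrt2\,C_4h.
\]
This proves (ii).
\end{proof}

\appendix
\section{The planar recursion}\label{app}

We prove Lemma~\ref{lem:planar}. All implied constants are absolute, and
$\theta$ is sufficiently small. A finite sequence can be continued by exact
iteration. Write $z=\xi+\ii\upsilon$ for one term of the sequence and
$z'=\xi'+\ii\upsilon'$ for the next. Let $\varphi$ and $\tilde\varphi$ be
the arguments of $z$ and $\tilde z$. The number
$\hat z:=z-\ee(z)=\tilde z-R$ is a real multiple of $z$.

Suppose that $\xi\ge1$ and $|\tilde z|<\theta/2$. Then
$|\im\hat z|>\theta/2$ and $|\hat z|\le2\theta$, so $|\sin\varphi|\ge1/4$.
It follows that $\re\hat z=\xi-\cos^2\varphi\ge1/16$, which contradicts
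$|\hat z|\le2\theta$. Thus $|\tilde z|\ge\theta/2$ whenever $\xi\ge1$, and
\eqref{eq:planar} gives
\begin{equation}\label{eq:components}
\begin{aligned}
 \xi'&=\xi+\sin^2\varphi+\sin^2\tilde\varphi-\theta^2+O(\theta^4),\\
 \upsilon'&=\upsilon+\theta-\sin\varphi\cos\varphi
   -\sin\tilde\varphi\cos\tilde\varphi+O(\theta^4).
\end{aligned}
\end{equation}
In particular, $-2\theta^2\le\xi'-\xi\le2$ and $|\upsilon'-\upsilon|\le2$.

\subsection{Leaving the initial strip}

If $1\le\xi\le5/3$, then
$\sin^2\varphi+\sin^2\tilde\varphi\ge1.1\,\theta^2$. Otherwise
$|\hat z|=|z|-\cos\varphi$ and $|\tilde z|$ would both be at most
$2/3+O(\theta)$, and we would have
\[
 \theta=\im\tilde z-\im\hat z
 \le\bigl(\tfrac23+O(\theta)\bigr)\sqrt{2.2}\,\theta<\theta.
\]
Hence $\xi'\ge\xi+\theta^2/20$ in this strip. The first index $n_1$ with
$\xi_{n_1}>5/3$ is therefore $O(\theta^{-2})$. Moreover, $\xi_n>1$ for all
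$n\ge1$, and
\begin{equation}\label{eq:right}
 \xi_n\ge5/3-2\theta^2\ge8/5\qquad(n\ge n_1).
\end{equation}
A point of the strip with $|\upsilon|>3$ has $\sin^2\varphi>3/4$ and leaves
the strip in one step. If $z_0\le5/3$, it follows that $|\upsilon_n|\le7$
and $\xi_n\le11/3$, and so $|z_n|\le8$, for all $n\le n_1$.

\subsection{Approaching the real axis}\label{app:axis}

Assume that $z_0\le5/3$. For $\xi\ge8/5$ we have $|\hat z|\ge3/5$, so
$\ee(\tilde z)=\ee(z)+O(\theta)$ and $z'=z+2-2\ee(z)+O(\theta)$. The number
$2\ee(z)-1$ is the reflection of $1$ in the line $\R z$. Therefore
\[
 |z'-1|=|z-1|+O(\theta),\qquad
 \upsilon'=(1-2\xi/|z|^2)\,\upsilon+O(\theta).
\]
Since $|z_{n_1}-1|\le8$, the first relation keeps $|z|\le10$ during the
next $\lceil\theta^{-1/2}\rceil$ steps. During those steps, the factor in
the second relation has modulus at most $0.97$. At their end, $\xi\le10$
and $|\upsilon|\le K\theta$ with an absolute constant $K\ge1$.

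\subsection{The invariant sector}

Let $\xi\ge8/5$, write $\tan\varphi=\theta t$ and
$\tan\tilde\varphi=\theta\tilde t$, and assume $|t|\le K$. Then
$\re\tilde z=\xi-1+O(\theta^2)$ and
$\tilde t=t+(1+\theta^2t)/\re\tilde z$. Together with
\eqref{eq:components}, this yields
\begin{align}
 \tilde t&=t+\frac1{\xi-1}+O(\theta^2/\xi),\label{eq:ttilde}\\
 \xi'&=\xi+\theta^2(t^2+\tilde t^2-1)+O(\theta^4),\label{eq:drift}\\
 t'&=\frac{\xi t+1-t-\tilde t+O(\theta^2)}{\xi+O(\theta^2)}
   =\Bigl(1-\frac2\xi\Bigr)\Bigl(t+\frac1{\xi-1}\Bigr)+O(\theta^2/\xi).
   \notag
\end{align}
The quantity $|1-2/\xi|\,(3/5+1/(\xi-1))$ is at most $3/5-1/(5\xi)$ for
$\xi\ge2$, and at most $17/30$ for $8/5\le\xi\le2$. In both cases it is at
most $3/5-1/(20\xi)$. Hence
\begin{equation}\label{eq:contract}
 |t'|-\tfrac35\le\Bigl|1-\frac2\xi\Bigr|\bigl(|t|-\tfrac35\bigr)
 -\frac1{40\xi}.
\end{equation}
By \eqref{eq:right} and \eqref{eq:contract}, a sequence that lies in
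\[
 \mathcal C:=\{\xi\ge8/5,\ |t|\le3/5\}
\]
at some index $n\ge n_1$ remains there. In $\mathcal C$ we have
$\xi'-\xi=O(\theta^2)$. If also $\xi\ge8$, then
$t^2+\tilde t^2\le(3/5)^2+(3/5+1/7)^2+O(\theta^2)<0.92$, and
\eqref{eq:drift} gives $\xi'\le\xi-\theta^2/20$. So the set
$\mathcal C_0:=\mathcal C\cap\{\xi\le12\}$ is never left either. On
$\mathcal C_0$, \eqref{eq:ttilde} gives
\[
 H(z)=\theta(\tilde t-t)+O(\theta^3)
 \ge\theta/11-O(\theta^3)\ge\theta/12.
\]

It remains to bound the time needed to enter $\mathcal C_0$. If $z_0>5/3$,
then $n_1=0$ and $z_0\in\mathcal C$. The sequence reaches $\mathcal C_0$
within $20\theta^{-2}z_0$ steps, and $\xi_n\le\max(z_0,12)$ throughout. If
$z_0\le5/3$, Subsection~\ref{app:axis} leads to a point with $\xi\le10$ and
$|t|\le K$. While $|t|>3/5$ and $\xi\le12$, \eqref{eq:contract} decreases
$|t|$ by at least $1/480$ per step, and $\xi$ changes by $O(\theta^2)$. The
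sequence thus enters $\mathcal C_0$ within $480K$ further steps. Fixing
$\theta$ and then taking $C_*$ large proves Lemma~\ref{lem:planar}.\qed

\end{document}
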